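# Nonlinear systems solved exactly by one Newton-type step, and a convergence radius governed by the Schwarzian derivative

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine all $C^1$ maps $F$ between Banach spaces, with invertible derivative, for which one step of the third-order method of Kou, Li and Wang solves $F(x)=c$ exactly, for all nearby starting points and right-hand sides. They are the maps whose multivariable Schwarzian derivative vanishes, and they are classified locally by Lie triple algebras. In finite dimension at least three, no deterministic algorithm with the same information solves any further analytic system exactly in unknown affine coordinates, apart from systems of constant Jacobian determinant. For gradients of self-concordant functions with Schwarzian derivative at most $\sigma<1$, the undamped method converges cubically from Riemannian distance $\frac15\log(1/\sigma)$, in every dimension. For small $\sigma$ this distance is optimal up to a constant factor, per evaluation, among deterministic algorithms.

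**Keywords—** *Nonlinear systems, Order of convergence, Finite termination, Schwarzian derivative, Jordan algebras, Self-concordance*

## 1. INTRODUCTION

Let $X$ and $Y$ be real or complex Banach spaces, and let $\Omega\subset X$ be open and connected. Throughout, $F:\Omega\to Y$ is of class $C^1$ and $F'(x)$ is invertible at every point. We seek a solution $\alpha$ of $F(x)=c$. Newton's method

$$x_{n+1}=x_n-u_n,\qquad u_n=F'(x_n)^{-1}\big(F(x_n)-c\big), \tag{1}$$

finds $\alpha$ in one step when $F$ is affine. A second function value raises the order to three, as in the method of Potra and Pták [14],

$$x_{n+1}=x_n-u_n-F'(x_n)^{-1}\big(F(x_n-u_n)-c\big). \tag{2}$$

Kou, Li and Wang [8] took the second value on the side of $x_n$ facing away from the root:

$$x_{n+1}=x_n-F'(x_n)^{-1}\big(F(x_n+u_n)-F(x_n)\big). \tag{3}$$

Halley's method reaches the same order with a second derivative and a second linear system:

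$$x_{n+1}=x_n-\Big(I-\tfrac12F'(x_n)^{-1}F''(x_n)(u_n,\cdot)\Big)^{-1}u_n. \tag{4}$$

Ahmad [1] used (3) as the first substep of a fourth-order family for scalar equations. In the Taylor expansion computed there, the coefficient of $(x_n-\alpha)^3$ in the error of this substep is

$$-\frac13\frac{f'''(\alpha)}{f'(\alpha)}+\frac12\Big(\frac{f''(\alpha)}{f'(\alpha)}\Big)^2. \tag{5}$$

Our starting point is that (5) equals $-\frac13$ times the Schwarzian derivative of $f$.

For general scalar equations, three evaluations cannot give order above four. This is a case of the Kung–Traub bound, now proved in full by Colbrook [4]. More is possible on special classes, as Babajee [2] showed for scalar quadratics. Halley's method is classically exact for scalar Möbius functions, and Segura [15] constructed a method that is exact when the Schwarzian derivative is constant. Yoshizawa [17] studied a matrix Schwarzian in connection with Halley's method. We ask which systems three evaluations can solve exactly, and what happens near those systems. The answers are as follows.

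- Method (3) is locally exact for all right-hand sides precisely when a Schwarzian derivative $SF$ vanishes. We give all such maps by an explicit formula, assuming only that $F$ is $C^1$ (Theorem 1). The class strictly contains the one solved exactly by Halley's method.
- For analytic systems in dimension at least three, given in unknown affine coordinates, any further system solved by a deterministic algorithm from the same information is of a nilpotent type (Theorem 2).
- For gradients of self-concordant functions with $\|SF\|\le\sigma<1$, method (3) converges from distance $\frac15\log(1/\sigma)$ (Theorem 3). Newton's method can break down at distance $\log2$ even when $\sigma=0$. Theorem 4 gives a matching bound, up to a constant factor, for all deterministic algorithms.

The closest earlier work lies in algebra and geometry. Lie triple algebras go back to Osborn [12] and Petersson [13], and Bertram [3] relates them to symmetric spaces. The equation $SF=0$, written for the second derivative, is essentially the deformation equation of Svinolupov and Sokolov [16]. For gradient maps it says that the third derivative of the potential is parallel, a condition that Hildebrand [7] described by Jordan algebras. The relation between reflections and parallel tensors is that of Cartan and Ferus [6]. For symmetric cones, the reflection used below underlies the self-scaled barriers of Nesterov and Todd [10]. Thus the passage between $SF=0$ and algebras adapts known ideas. What we believe to be new is the characterization by exact termination, its validity for $C^1$ maps in Banach spaces, and Theorems 2–4.

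## 2. THE ITERATIVE METHOD AS A DOUBLE REFLECTION

Put

$$G_x(h)=F'(x)^{-1}\big(F(x+h)-F(x)\big),\qquad s_x(y)=x-G_x(y-x).$$

Then $s_x(x)=x$ and $s_x'(x)=-I$. If $F(\alpha)=c$, the two points computed by (3) are

$$x_n+u_n=s_{x_n}(\alpha),\qquad x_{n+1}=s_{x_n}\big(s_{x_n}(\alpha)\big). \tag{6}$$

We call a method *locally exact* for $F$ if every point of $\Omega$ has a neighborhood $U$ such that, for all $x,\alpha\in U$, one step from $x$ with $c=F(\alpha)$ is defined and gives $\alpha$. For (3), this says that the maps $s_x$ are local involutions.

If $F$ is replaced by $Q\circ F\circ P$, with $P,Q$ invertible affine maps, then $s_x$ is replaced by $P^{-1}\circ s_{Px}\circ P$. We refer to this as affine covariance.

When the derivatives exist, let $C_j=\frac1{j!}F'(x)^{-1}F^{(j)}(x)$ and $C_j(h)=C_j(h,\dots,h)$. The map $B=C_2$ is a commutative product on $X$ that depends on $x$. We write

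$$hk=B(h,k)=L_hk,\qquad h^1=h,\qquad h^{j+1}=h\,h^j.$$

The *Schwarzian derivative* $S=SF(x)$ is the symmetric trilinear map with

$$S(h,h,h)=6\big(C_3(h)-h^3\big). \tag{7}$$

In one variable it is $f'''/f'-\frac32(f''/f')^2$.

Let $\partial_v$ denote differentiation of the base point in the direction $v$. A subscript $v$ on a multilinear map fills its first argument. For a linear map $T$ and a bilinear map $M$, put

$$(T*M)(h,k)=TM(h,k)-M(Th,k)-M(h,Tk).$$

Differentiating the definition of $C_j$ gives

$$\partial_vC_j=(j+1)(C_{j+1})_v-2L_vC_j. \tag{8}$$

By (7), $3C_3(h,k,v)=h(kv)+k(hv)+v(hk)+\frac12S(h,k,v)$. So the case $j=2$ of (8) reads

$$\partial_vB+L_v*B=\tfrac12S_v. \tag{9}$$

The first lemma shows that the error of (3) is driven by $S$, at any distance from the root.

**Lemma 1:** *Let $F$ be $C^3$. Fix $x$, and put $s=s_x$, $\Phi=s\circ s$ and $D=\frac12\Phi'^{-1}\Phi''$. Then $\Phi(x)=x$, $\Phi'(x)=I$ and $D(x)=0$. At every $y\in\Omega$ with $s(y)\in\Omega$,*

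$$\partial_vD+L_v*D=D_v*(B-D)+\tfrac12(S+\hat S)_v, \tag{10}$$

*where $A=s'(y)$ and $\hat S=A^{-1}SF(s(y))(A\cdot,A\cdot,A\cdot)$.*

**Proof:** Define $\hat B=A^{-1}B|_{s(y)}(A\cdot,A\cdot)$. Since $\frac12s'^{-1}s''=B$, the chain rule gives $D=B+\hat B$. At $y=x$ we have $A=-I$, so $D=0$. From $\partial_vA=2AL_v$ and (9) at $s(y)$,

$$\partial_v\hat B=-(2L_v+\hat B_v)*\hat B+\tfrac12\hat S_v=-(L_v+D_v)*\hat B+\tfrac12\hat S_v.$$

Adding (9) at $y$ gives (10). ∎

A *Lie triple product* on $X$ is a bounded commutative bilinear product satisfying

$$2L_h^3-3L_hL_{h^2}+L_{h^3}=0\qquad(h\in X). \tag{11}$$

A commutative product is *Jordan* if $L_hL_{h^2}=L_{h^2}L_h$. Jordan products satisfy (11) and are power-associative [5, Chapter II].

We shall use that under (11) every commutator $T=[L_v,L_w]$ is a derivation [12, 13]. Indeed, differentiate (11) with respect to $h$ in the direction $v$ and apply the result to $w$. Subtracting the same expression with $v$ and $w$ exchanged leaves $8h(Th)-4T(h^2)=0$.

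**Lemma 2:** *Let $F$ be $C^4$, and suppose that $C_3(h)=\kappa h^3$ at every point, with $\kappa$ constant. Then*

$$C_4(h)=\frac\kappa4\big[(5\kappa-2)h^4+\kappa\,h^2h^2\big]. \tag{12}$$

*If $\kappa\ne0,2$, then (11) holds at every point.*

**Proof:** By (8), $\partial_v(hk)=\kappa[h(kv)+k(hv)]+(\kappa-2)v(hk)$. Apply this to both products in $h^3=h(hh)$ and use (8) with $j=3$. We obtain

$$4C_4(h,h,h,\cdot)=\kappa\big[2\kappa L_h^3+(2\kappa-2)L_hL_{h^2}+\kappa L_{h^2}L_h+\kappa L_{h^3}\big].$$

Evaluating at $h$ gives (12). Differentiating (12) with respect to $h$ gives

$$4C_4(h,h,h,\cdot)=\frac\kappa4\big[(5\kappa-2)(2L_h^3+L_hL_{h^2}+L_{h^3})+4\kappa L_{h^2}L_h\big].$$

The difference of the two expressions is $\kappa(2-\kappa)/4$ times the left side of (11). ∎

For any bounded commutative product, define

$$E_+(v)=\sum_{j\ge1}\frac{v^j}{j!},\qquad E_-(v)=-E_+(-v).$$

Both maps are analytic and invertible near $0$. The curve $h(t)=E_\pm(tv)$ is the solution of $\dot h=v\pm vh$, $h(0)=0$.

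## 3. CONVERGENCE ANALYSIS

We first classify the cases of exact termination, then compare (3) with arbitrary algorithms, and finally estimate its radius of convergence.

**Theorem 1:** *For a $C^1$ map $F$ with invertible derivative, the following are equivalent.*

*(a) Method (3) is locally exact for $F$.*

*(b) $F$ is $C^3$, and for every $\alpha\in\Omega$ one step of (3) from $x$, with $c=F(\alpha)$, has error $o(\|x-\alpha\|^3)$.*

*(c) $F$ is $C^3$ and $SF\equiv0$.*

*(d) For every $x\in\Omega$ there is a Lie triple product on $X$ such that, for small $v$,*

$$F\big(x+E_-(v)\big)=F(x)+F'(x)E_+(v). \tag{13}$$

*Such a map is analytic, and every Lie triple product occurs. Two such germs are affinely equivalent if and only if their products are isomorphic.*

**Proof:** *(b) ⇔ (c).* Put $e=\alpha-x$ and $g=G_x(e)=e+e^2+C_3(e)+o(\|e\|^3)$. By (6), the error is

$$-G_x(-g)-e=g-g^2+C_3(g)-e+o(\|e\|^3)=\tfrac13SF(\alpha)(e,e,e)+o(\|e\|^3).$$

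*(c) ⇒ (a).* Take a ball $U$ so small that $s_x(y)\in\Omega$ for $x,y\in U$. Along any segment from $x$, equation (10) is an ordinary differential equation for $D$, with $D(x)=0$ and no forcing term. Hence $D=0$ on $U$, and $\Phi$ is the identity there.

*(a) ⇒ (c) and (d).* The main point is to prove that a second derivative exists. Take a ball $U$ on which exactness holds and $\|F'(x)^{-1}F'(y)-I\|\le\frac1{10}$ for all $x,y\in U$. Let the ball of radius $10r$ about $x$ lie in $U$. By affine covariance we may replace $F$ by $G=G_x$. Write $J=G'$.

Let $\|h\|,\|k\|\le r$ and put $M=J(k)-I$. Exactness from $0$ gives $G(-G(h))=-h$. Exactness from $k$, with root $-G(h)$, then gives

$$G(h+\Delta)-G(h)=G(k)+J(k)k+MG(h), \tag{14}$$

where $\Delta=k+J(k)^{-1}G(k)-J(k)^{-1}Mh$.

The left side of (14) differs from $\Delta$ by at most $\|\Delta\|/10$. Each of $MG(h)$ and $J(k)^{-1}Mh$ differs from $Mh$ by at most $r\|M\|/10$. Consequently

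$$2\|Mh\|\le C\|k\|+\tfrac12r\|M\|,$$

with $C$ absolute. Taking the supremum over $h$ gives $\|M\|\le C\|k\|/r$. This bound is locally uniform in $x$, so $F'$ is locally Lipschitz.

Now fix $x$, and shrink $r$ so that $J$ is Lipschitz on the ball of radius $10r$. Then $\Delta=2k-Mh+O(\|k\|^2)$, and (14) becomes

$$(\mathcal AM)(h):=MG(h)+J(h)Mh=2\big(J(h)-I\big)k+O(\|k\|^2), \tag{15}$$

uniformly for $\|h\|\le r$.

Regard $\mathcal A$ as a linear map from bounded operators to bounded functions on this ball. It satisfies $\|\mathcal AM\|_\infty\ge r\|M\|$ for every operator $M$, so its range is closed. Replace $k$ by $tk$ in (15), divide by $t$, and let $t\to0$. It follows that $(J(\cdot)-I)k=\mathcal AL_k$ for a unique operator $L_k$, which is bounded and linear in $k$. Then (15) gives

$$J(k)=I+2L_k+O(\|k\|^2).$$

Thus $G$ is twice Fréchet differentiable at $0$, and $L_kh=\frac12G''(0)(k,h)$ is symmetric. The equation defining $L_k$ can therefore be written

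$$G'(h)(I-L_h)=I+L_{G(h)}. \tag{16}$$

Equation (16) expresses $G'$ analytically in terms of $h$ and $G$, so $G$ is $C^\infty$ near $0$. Its quadratic terms give $3C_3(h,h,\cdot)=2L_h^2+L_{h^2}$, that is, $SF(x)=0$. As $x$ was arbitrary, (c) holds, and Lemma 2 with $\kappa=1$ gives (11).

Finally, along $h(t)=E_-(tv)$ we have $\dot h=(I-L_h)v$. By (16), $\frac d{dt}G(h)=v+vG(h)$. Hence $G(E_-(v))=E_+(v)$, which is (13).

*(d) ⇒ (a).* Take any Lie triple product, and let $G=E_+\circ E_-^{-1}$ near $0$. For $v\in X$ and a bounded derivation $T$, define operators on triples $(h,k,t)$, with $h,k\in X$ and $t$ scalar, by

$$\xi_v(h,k,t)=(tv-vh,\ tv+vk,\ 0),\qquad \zeta_T(h,k,t)=(Th,Tk,0).$$

Then $[\xi_v,\xi_w]=\zeta_{[L_v,L_w]}$ and $[\zeta_T,\xi_v]=\xi_{Tv}$. So the operators $\xi_v+\zeta_T$ form a closed Lie algebra. By the Baker–Campbell–Hausdorff formula and the inverse function theorem, for small $v,w$ there are small $v',T$ with

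$$\exp\xi_w\,\exp\xi_v=\exp\xi_{v'}\,\exp\zeta_T. \tag{17}$$

The operator $\exp\zeta_T$ fixes $(0,0,1)$, while $\exp\xi_v$ sends it to $(E_-(v),E_+(v),1)$. Also $\exp\xi_w(h,k,1)=(P_wh,Q_wk,1)$, with $P_w,Q_w$ invertible affine maps. Applying (17) to $(0,0,1)$ gives $G(P_wh)=Q_wG(h)$ for all small $w,h$.

The reflection $s_0=-G$ sends $E_-(v)$ to $E_-(-v)$, so it is an involution. By affine covariance, $s_{P_w0}=P_w\circ s_0\circ P_w^{-1}$ is an involution on a neighborhood of $0$ that is independent of small $w$. The points $P_w0=E_-(w)$ fill a neighborhood of $0$. This proves (a).

Since $G(h)=h+h^2+\cdots$, the product in (13) is $B$. The remaining assertions now follow from (13). ∎

In particular, for a $C^3$ map there is no intermediate case. Either (3) has order exactly three at some root, or it is locally exact.

**Corollary 1:** *Halley's method is locally exact for a $C^3$ map $F$ if and only if $SF\equiv0$ and the products $B$ are Jordan. In that case (3) is locally exact too.*

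**Proof:** With $w=-u_n$, Halley's increment is $(I+L_w)^{-1}w=w-w^2+w^3-w^4+\cdots$. The exact increment is

$$G_x^{-1}(w)=w-w^2+2w^3-C_3(w)+o(\|w\|^3). \tag{18}$$

Exactness therefore forces $SF\equiv0$. By Theorem 1, $G_x^{-1}(w)=-G_x(-w)$, so the quartic terms give $C_4(w)=w^4$. By (12), this means $w^2w^2=w^4$. Differentiating and using (11),

$$4L_{w^2}L_w=2L_w^3+L_wL_{w^2}+L_{w^3}=4L_wL_{w^2}.$$

Conversely, for a Jordan product, power-associativity and (13) give $G_x(h)=\sum_{j\ge1}h^j$. Its inverse is Halley's increment. ∎

For convex minimization, the same algebraic argument as in [7] makes the classification explicit.

**Corollary 2:** *Let $\varphi$ be a $C^2$ function on a domain in $\mathbb R^m$ with positive definite Hessian. Method (3) is locally exact for $\nabla\varphi$ if and only if, locally and in suitable affine coordinates $(y_0,\dots,y_p)$,*

$$\varphi=\text{affine function}+\tfrac12\|y_0\|^2-\sum_{i=1}^pa_i\log\det y_i,\qquad a_i>0,$$

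*where $y_1,\dots,y_p$ lie in irreducible symmetric cones.*

**Proof:** Assume exactness. Every $L_h$ is self-adjoint for the inner product $\varphi''(x)$. Comparing (11) with its adjoint shows that the product is Jordan. If $h^2=0$, then (11) gives $L_h^3=0$, so $L_h=0$.

Hence the orthogonal complement of $\{h:L_h=0\}$ is an ideal without nonzero nilpotent elements. By the structure theory of Jordan algebras, it is an orthogonal sum of simple Euclidean Jordan algebras, with units $1_i$ and inner products $a_i\operatorname{tr}(hk)$; see [5, Chapter III]. Thus

$$G_x(h)=h_0+\sum_i\big((1_i-h_i)^{-1}-1_i\big).$$

This is the gradient of $\varphi(x+h)-\varphi'(x)h$ for that inner product, and integration gives the stated form. The converse follows from Theorem 1(d). ∎

We now leave the particular formula (3). A *three-evaluation algorithm* for $H=0$ receives a starting point and the values of $H$ and $H'$ there. It chooses one further point, receives the value of $H$ at it, and returns an answer. Its rules are deterministic but otherwise arbitrary, and they may be designed for $F$.

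Say that the algorithm *solves $F$ in unknown coordinates* if there is a nonempty open set $U\subset\Omega$ with the following property. For all $x,\alpha\in U$, all invertible affine $P$ and all invertible linear $Q$, it returns $P^{-1}\alpha$ when applied to $H=Q(F\circ P-F(\alpha))$ from $P^{-1}x$.

**Theorem 2:** *Let $Y=X$, let $3\le\dim X\le\infty$, and let $F$ be analytic. Suppose that some three-evaluation algorithm solves $F$ in unknown coordinates. Then either (3) is locally exact for $F$, or $L_h^9=0$ at every point and for every $h$. In the second case $\det F'$ is constant if $\dim X<\infty$.*

**Proof:** Assume $SF\not\equiv0$. By analyticity, $SF$ vanishes on no open set, and $F$ is affine on no open set.

*Step 1: there is $x\in U$ such that $h$ and $G_x(h)$ are independent for some arbitrarily small $h$.*

Otherwise, at every point of $U$ we have $h^2=a(h)h$ and $C_3(h)=b(h)h$, with $a,b$ scalar. Differentiating in $h\neq0$ gives $2hv\equiv av$ and $3C_3(h,h,v)\equiv bv$ modulo the line through $h$. By (8),

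$$0\equiv\partial_v(h^2)=3C_3(h,h,v)-2vh^2\equiv(b-a^2)v.$$

Hence $C_3(h)=a^2h=h^3$ on $U$, a contradiction.

*Step 2: the algorithm reduces to a linear formula.*

Fix $e_1\ne0$. For invertible $A$ with $w=Ae_1$ small, apply the algorithm from $0$ to $H(\xi)=A^{-1}G_x(A\xi)-e_1$. The initial data are always $-e_1$ and $I$, so the further point is a fixed vector $q$. Thus there is a fixed function $\psi$ such that

$$G_x^{-1}(Ae_1)=A\,\psi\big(A^{-1}G_x(Aq)\big) \tag{19}$$

whenever $Ae_1$ and $Aq$ are small.

We use two consequences of the Hahn–Banach theorem. Any independent finite tuple can be sent to any other of the same length by an invertible operator. If $Ap$ is the same for all operators $A$ doing this, then $p$ lies in the span of the first tuple.

Suppose that $q$ and $e_1$ are independent, and complete them to an independent triple $e_1,q,e_3$. Fix $x,h$ as in Step 1, and send this triple to $w,h,G_x(h)$. By (19), $\psi(e_3)$ lies in the span of $e_1,q,e_3$, and $G_x^{-1}$ agrees with an affine map on a dense set of small $w$. This is impossible. If $q=0$, the same reasoning makes $G_x^{-1}$ linear, which is also impossible.

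So $q=\lambda e_1$ with $\lambda\ne0$. Fix $e_2$ independent of $e_1$, and send $e_1,e_2$ to $w,G_x(\lambda w)$ whenever the latter are independent. Then $\psi(e_2)=ae_1+be_2$ for some constants $a,b$, and

$$G_x^{-1}(w)=aw+bG_x(\lambda w). \tag{20}$$

By Step 1 and analytic continuation, (20) holds for every $x\in\Omega$ and all small $w$.

*Step 3: comparison of coefficients.*

By (18), the quadratic terms of (20) give $b=-\lambda^{-2}$. The cubic terms give

$$(1-\lambda)C_3(w)=2w^3.$$

The value $\lambda=-1$ would give $SF\equiv0$, so it is excluded.

If $\lambda=1$, then $h^3=0$ for all $h$, and differentiation gives $L_{h^2}=-2L_h^2$. For $k=h^2$ we get $k^2=-2h^4=0$. Hence $0=L_{k^2}=-2L_k^2=-8L_h^4$.

Otherwise, Lemma 2 applies with $\kappa=2/(1-\lambda)\ne0,2$. Inverting the series of $G_x$ shows that the quartic term of $G_x^{-1}$ is $(\kappa-1)(4w^4+w^2w^2)-C_4(w)$. So (20) gives

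$$(1-\lambda^2)C_4(w)=(\kappa-1)(4w^4+w^2w^2).$$

Substituting (12) and $\kappa-1=\kappa(1+\lambda)/2$ leaves $(\kappa-2)w^4=0$. Thus $h^4=0$ for all $h$, and differentiation gives $2L_h^3+L_hL_{h^2}+L_{h^3}=0$. Together with (11), this yields $L_{h^3}=-2L_h^3$. For $k=h^3$ we get $k^2=-2h^6=0$. Hence $0=L_{k^3}=-2L_k^3=16L_h^9$.

In finite dimension, $\partial_h\det F'=2(\operatorname{tr}L_h)\det F'=0$. ∎

The second alternative cannot be removed. The map $(x_1,\,x_2+x_1^3,\,x_3)$ has $SF\ne0$ and is solved exactly by (2).

We turn to systems whose Schwarzian derivative is small. Let $\varphi$ be a $C^4$ function with positive definite Hessian on a convex open set $\Omega\subset\mathbb R^m$, and put $|h|_x^2=\varphi''(x)(h,h)$. The function is *self-concordant* if it tends to $+\infty$ at every boundary point and $|\varphi'''(x)(h,h,h)|\le2|h|_x^3$. Let $d$ be the Riemannian distance defined by these norms [11]. Multilinear maps at $x$ are measured in $|\cdot|_x$.

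We use the following standard facts [9, Chapter 2], [11].

- We have $|\varphi'''(x)(h,k,v)|\le2|h|_x|k|_x|v|_x$. Thus $\|B\|\le1$, and the norm of a fixed vector changes by a factor at most $e^t$ along a path of length $t$.
- If $|y-x|_x<1$, then $y\in\Omega$ and $d(x,y)\le-\log(1-|y-x|_x)$.
- The metric $d$ is complete.

**Theorem 3:** *Let $F=\nabla\varphi$, with $\varphi$ self-concordant and $\|SF\|\le\sigma<1$ on $\Omega$. Let $F(\alpha)=c$, and let $x_0\in\Omega$ satisfy*

$$d(x_0,\alpha)\le\tfrac15\log(1/\sigma),$$

*with no restriction if $\sigma=0$. Then all points used by (3) lie in $\Omega$, and $d_n=d(x_n,\alpha)$ satisfies*

$$d_{n+1}\le\sigma e^{3d_n}d_n^3\le d_n/7.$$

**Proof:** It suffices to treat one step from $x=x_0$. Put $r=d(x,\alpha)$ and $\eta=\sigma r^2e^{3r}$. Since $\sigma\le e^{-5r}$,

$$\eta\le r^2e^{-2r}\le e^{-2}<\tfrac17,\qquad \eta r\le r^3e^{-2r}<0.17. \tag{21}$$

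Let $\gamma:[0,r]\to\Omega$ be a unit-speed geodesic from $x$ to $\alpha$. We use the notation of Lemma 1 on the maximal initial interval on which $s(\gamma(t))\in\Omega$. Put

$$\delta(t)=\|D(\gamma(t))\|,\qquad \mu(t)=\int_0^t\delta.$$

Parallel transport along $\gamma$ is given by $\dot v=-L_{\dot\gamma}v$, and it preserves the local norms. The left side of (10) is the corresponding covariant derivative of $D$.

We first bound $\hat S$. If $\dot v=-(L_{\dot\gamma}+D_{\dot\gamma})v$, then

$$\frac d{dt}(Av)=A(L_{\dot\gamma}-D_{\dot\gamma})v=-B|_{s(\gamma)}(A\dot\gamma,Av).$$

So $Av$ is parallel along $s\circ\gamma$ and has constant norm. The logarithmic derivative of $|v|_\gamma$ is at most $\delta$ in absolute value. Since $A=-I$ initially, every vector $v$ satisfies

$$e^{-\mu}|v|_\gamma\le|Av|_{s(\gamma)}\le e^\mu|v|_\gamma. \tag{22}$$

In particular $\|\hat S\|\le\sigma e^{4\mu}$.

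Since $\|T*M\|\le3\|T\|\|M\|$, equation (10) gives, almost everywhere,

$$\delta'\le3(1+\delta)\delta+\sigma e^{4\mu}.$$

The integrating factor $e^{-3t-3\mu}$ yields $\delta\le\sigma te^{3t}e^{4\mu}$. Integrating $\mu'e^{-4\mu}\le\sigma te^{3r}$ then gives $e^{-4\mu}\ge1-2\eta$. By (21),

$$e^{4\mu}\le1.4,\qquad \delta(t)\le1.4\,\sigma te^{3t}.$$

By (22), the reflected path $s\circ\gamma$ has bounded speed. Completeness prevents it from leaving $\Omega$. Hence these estimates hold on all of $[0,r]$, and $x_0+u_0=s(\alpha)\in\Omega$.

Now use the fixed norm $|\cdot|_\alpha$. In this norm, $\|D_{\dot\gamma}\|_\alpha\le e^{2(r-t)}\delta(t)$ and $|\dot\gamma|_\alpha\le e^{r-t}$. Therefore

$$2\int_0^t\|D_{\dot\gamma}\|_\alpha\le1.4\,\sigma t^2e^{2r+t}\le0.2.$$

Since $\frac d{dt}\Phi'=2\Phi'D_{\dot\gamma}$, Gronwall's inequality gives $\|\Phi'(\gamma(t))-I\|_\alpha\le1.6\,\sigma t^2e^{2r+t}$. By (6),

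$$|x_1-\alpha|_\alpha=\Big|\int_0^r(\Phi'-I)\dot\gamma\,dt\Big|_\alpha\le\frac{1.6}3\,\eta r<0.1.$$

Hence $x_1\in\Omega$ and $d(x_1,\alpha)\le\eta r\le r/7$. ∎

For $\varphi=-\log x$ we have $\sigma=0$, yet Newton's step leaves $(0,\infty)$ when $x_0=2\alpha$, at distance $\log2$. The next theorem shows that the logarithm in Theorem 3 cannot be improved by changing the method.

**Theorem 4:** *There are absolute constants $C,\sigma_0>0$ with the following property. Let $0<\sigma\le\sigma_0$. Consider a deterministic algorithm that evaluates $\varphi$ and all its derivatives at $N$ adaptively chosen points, and is told when a point lies outside $\Omega$. Then there is a problem $\varphi'(x)=c$ in one variable, with $\varphi$ smooth and self-concordant, $\|SF\|\le\sigma$ and*

$$d(x_0,\alpha)\le C(N+1)\log(1/\sigma),$$

*on which the algorithm does not return a point within distance $1$ of $\alpha$.*

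**Proof:** Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Let $\varepsilon>0$ be small and $\rho_j=(\varepsilon/2)^j$. Given $\omega_0,\dots,\omega_N\in\{0,1\}$, define

$$\beta_0=0,\qquad \beta_{j+1}=\beta_j+\omega_j\varepsilon\rho_j,\qquad I_j=(\beta_j-\rho_j,\beta_j+\rho_j).$$

The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. On $\Omega=(\beta_{N+1},\infty)$, define $\varphi$ by $\varphi(1)=0$ and

$$\varphi'(y)=-\frac2{y-b(y)},\qquad b(y)=\sum_{j=0}^N\omega_j\varepsilon\rho_j\,\chi\Big(\frac{y-\beta_j}{\rho_j}\Big).$$

Outside the transition intervals $[\beta_j+\rho_j/2,\ \beta_j+\rho_j]$, the function is locally $-2\log(y-\beta)+\text{const}$ with $\beta$ constant. On the $j$-th transition interval, its derivative in the variable $t=(y-\beta_j)/\rho_j$ is $-2/(t-\omega_j\varepsilon\chi(t))$.

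The function $-2\log t$ satisfies the self-concordance inequality strictly, and its derivative has zero Schwarzian. So for small $\varepsilon$, the function $\varphi$ is self-concordant and $\|SF\|\le C_0\varepsilon$, with $C_0$ absolute. Take $\varepsilon=\sigma/C_0$.

Let $x_0=1$ and $c=-8/\rho_{N+1}$. These data do not depend on the $\omega_j$, and $\alpha=\beta_{N+1}+\rho_{N+1}/4$. Between $\alpha$ and $x_0$, each transition interval has Riemannian length $O(1)$, and each remaining piece has length $O(\log(1/\varepsilon))$. This proves the bound on $d(x_0,\alpha)$.

The answer to a query outside $I_j$ depends only on $\omega_0,\dots,\omega_{j-1}$. Regard the output as query number $N+1$, and choose $\omega_{j-1}$ successively so that the $j$-th query misses $I_j$. The output then lies outside $\Omega$, or at distance at least $\sqrt2\log4>1$ from $\alpha$. ∎

## 4. NUMERICAL EXAMPLES

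**Example 1.** Let $F(Z)=(PZ+Q)(RZ+T)^{-1}$, where $Z$ is a rectangular matrix and the block matrix of coefficients is invertible. With $W=-(RZ+T)^{-1}R$, we have

$$G_Z(H)=H(I-WH)^{-1}.$$

If $K=-G_Z(H)$, then $I-WK=(I-WH)^{-1}$, and so $-G_Z(K)=H$. Thus (3) solves every solvable equation $F(Z)=c$ in one step, from every point of the domain.

**Example 2.** On the half-plane $p>0$, let

$$F(p,q)=\Big(\frac1p,\ \frac qp+\frac1{\sqrt p}\Big).$$

A direct computation gives

$$s_{(p,q)}(a,b)=\Big(\frac{p^2}a,\ \Big(q+\frac{\sqrt p}2\Big)\Big(1+\frac pa\Big)-\frac{pb}a-\frac p{\sqrt a}\Big).$$

This is an involution, so (3) is again exact from every starting point. At the point $(1,0)$, the vector $h=(1,0)$ has $h^4=(-1,-\frac7{32})$ and $h^2h^2=(-1,-\frac14)$. The product is therefore not Jordan, and Halley's method is not locally exact.

Table 1 lists the first iterate of each method for the scalar case $F=1/x$ of Example 1 and for Example 2. All entries are exact, except the one given to four decimals.

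**Table 1: The first iterate of four methods**

| Method | $1/x=1$, $x_0=5$ | Example 2, $c=(\frac14,1)$, $x_0=(1,0)$ |
|---|---|---|
| Newton (1) | $-15$ | $(7/4,\ 3/8)$ |
| Potra–Pták (2) | $-125/3$ | $(2.0714,\ 0.5655)$ |
| Halley (4) | $1$ | $(4,\ 39/20)$ |
| Kou–Li–Wang (3) | $1$ | $(4,\ 2)$ |
| Root | $1$ | $(4,\ 2)$ |

**Example 3.** On the positive orthant of $\mathbb R^m$, let $\varphi(x)=\sum_i\psi(x_i)$, where

$$\psi''(y)=\frac{3+\sin(\varepsilon\log y)}{y^2}.$$

After rescaling any point to $y=1$, the derivatives of $\psi$ of orders two to four differ by $O(\varepsilon)$ from those of $-a\log y$, for some $a\in[2,4]$. The norm of a diagonal multilinear map is the largest norm of its components. Hence, for small $\varepsilon$, Theorem 3 applies with $\sigma=O(\varepsilon)$, independently of $m$.

## 5. CONCLUSION

The method of Kou, Li and Wang applies one reflection twice, and its error is driven by a Schwarzian derivative. It is locally exact precisely for the maps (13) built from Lie triple algebras. In the setting of Theorem 2, these include all systems solvable from three evaluations, apart from a nilpotent class. For self-concordant problems with small Schwarzian derivative, it converges from a distance of order $\log(1/\sigma)$, and no deterministic algorithm can guarantee a larger order of distance per evaluation.

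The classification concerns all nearby right-hand sides rather than a single equation, and the constant $\frac15$ is not claimed to be sharp. Restriction to an affine subspace need not keep $SF$ small, so Theorem 3 gives no new bound for general linear or semidefinite programs.

The classification for more function values remains open, and new maps do occur. If $\omega$ is a primitive cube root of unity and $f(x)=x^\omega$, then the third iterate of $\omega G_x$ is the identity near $0$. So three function values and one derivative solve this equation exactly, although its Schwarzian derivative is not zero.
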